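\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amsfonts, booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Alg}{\textbf{Alg}}
\newcommand{\Bern}{\textsf{Bern}}
\newcommand{\ans}[1]{\langle #1 \rangle}

\begin{document}

\title{A one-step proof of the\\ Fundamental Theorem of Perfect Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber's Fundamental Theorem of Perfect Simulation (FTPS) says that a recursive randomized algorithm samples exactly from its target if it halts with probability 1 and would be exact were its recursive calls answered by oracles. Existing proofs cut off the recursion at each finite depth, run an induction over the resulting algorithms, and compare them with the original. Here the theorem is proved by following one number along the unmodified run: the probability that the output would land in a given set if oracles answered all further calls. This number starts at the target probability, keeps its mean at each step, and ends as the indicator that the output is in the set. The proof covers the full theorem and uses no truncation, coupling, or induction on depth.
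\end{abstract}

\section{Introduction}

Many exact samplers are recursive. Acceptance/rejection~\cite{vonneumann} starts over after a rejection, Coupling from the Past~\cite{proppwilson} asks itself for an earlier state, and Bernoulli factories~\cite{huber2016} trade one coin for another. The depth of recursion is usually unbounded, so ordinary induction on the input does not establish correctness. Huber~\cite{huber2019} gave a criterion that covers all of these methods.

\begin{definition}
A \emph{probabilistic recursive scheme (PRS)} is a randomized algorithm $\Alg(\alpha)$, with parameter $\alpha \in \mathcal{P}$, that may make calls $\Alg(\beta)$ with $\beta \in \mathcal{P}$ as it runs.
\end{definition}

A PRS may make any number of calls, choose their parameters using earlier answers, and process the answers as it likes. Each $\alpha$ has a target distribution $\pi_\alpha$ on a measurable space $\Omega$.

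\begin{definition}
The \emph{oracle version} of a PRS answers each recursive call $\Alg(\beta)$ with a fresh draw from $\pi_\beta$. The PRS is \emph{locally correct} if, on every input $\alpha$, its oracle version returns an output with distribution $\pi_\alpha$.
\end{definition}

For example, suppose we can flip a coin with unknown mean $p$ and want a coin with mean $q = 1 - \sqrt{1-p}$. (Square roots are a standard example; see~\cite{mosselperes}.)

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{SQ}} \\
\midrule
1) & Draw $B$ from $\Bern(1/2)$ \\
2) & If $B = 1$, return a flip of the $p$-coin \\
3) & $Y_1 \leftarrow \textbf{SQ}$ \\
4) & $Y_2 \leftarrow \textbf{SQ}$ \\
5) & Return $Y_1 Y_2$ \\
\bottomrule
\end{tabular}
\end{center}

This is locally correct because $p/2 + q^2/2 = q$. Its probability $r$ of halting satisfies $r = 1/2 + r^2/2$, so $r = 1$. By the following theorem, nothing else needs checking.

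\begin{theorem}[Fundamental Theorem of Perfect Simulation~\cite{huber2019}]
Let $\Alg$ be a locally correct PRS that halts with probability 1 on every input. Then for every $\alpha \in \mathcal{P}$, the output of $\Alg(\alpha)$ has distribution $\pi_\alpha$.
\end{theorem}

We know of two earlier routes to this result, and both truncate the recursion. Huber~\cite{huber2019} builds, for each $n$, an algorithm that switches to oracles at depth $n$. He proves by induction that all of these are exact, couples them with the original, and bounds the discrepancy by the chance of exceeding depth $n$. Earlier forms of the theorem are in~\cite{huber2015, huber2017}, and Anand and Jerrum~\cite{anandjerrum} take this route for their spin system sampler.

The other route is fixed point induction from program verification. See Olmedo et al.~\cite[Section 4]{olmedo} for recursion, and Chen et al.~\cite[Section 5.1]{chen} for loops that halt with probability 1. Applied to the FTPS, it builds algorithms that abort at depth $n$. One shows that the output measure of a call is monotone in the measures that answer its recursive calls, and then by induction that each truncated output measure is at most $\pi_\alpha$. A limit transfers this bound to the original algorithm, and a comparison of total masses turns it into an equality.

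The proof given here consists of an identity for a single step of the algorithm, followed by a limit. It is simpler than both routes in three respects.

\begin{enumerate}
\item It builds no family of algorithms. It uses only $\Alg$ and its oracle version, which already appear in the hypotheses, and it never couples them.

\item It has no induction on depth. Each step of that induction replaces a random number of adaptively chosen calls, and so needs a substitution or monotonicity principle for the whole body of the algorithm. Here local correctness is applied to one call made from one fixed state. All that remains of the induction is that a sequence with equal consecutive terms is constant.

\item It works with equalities throughout. There is no error term to estimate and no one-sided bound to upgrade.
\end{enumerate}

The closest antecedent is Huber's proof for one particular Bernoulli factory~\cite[Section 2.3]{huber2016}. There the mean of the coin still to be flipped is shown by direct calculation to be a bounded martingale, and our last step is taken from that proof. For another factory, Huber~\cite[Lemma 9]{hubersmall} switches to oracles after a set number of calls rather than at a set depth, while keeping the induction and the coupling. Martingales on call stacks have been used to study termination and running time~\cite{brazdil, chatterjeefu}. Our Lemma~\ref{LEM:step} is also analogous to the soundness property in the semantics of probabilistic programs, which says that one step of execution preserves a program's meaning on average~\cite{ehrhard}. What this paper adds is that the oracle version supplies such a martingale for every locally correct PRS, with no formula to find and no semantics to construct.

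Section~\ref{SEC:proof} contains the proof. Section~\ref{SEC:protocols} identifies the martingale for some familiar protocols. Section~\ref{SEC:models} records the usual measurability conventions and shows what the same argument gives when local correctness is only approximate.

\section{Proof of the FTPS}\label{SEC:proof}

We first fix notation for the ordinary execution of a recursive algorithm. Each call in progress has a \emph{frame}, which holds its parameter, current line, and local variables. The \emph{state} is the stack of these frames.

Write $[\beta]$ for the starting frame of $\Alg(\beta)$, and $sf$ for the stack $s$ with the frame $f$ placed on top. If the top frame of $s$ is requesting a recursive call, write $s\ans{y}$ for the same stack once that request has received the answer $y$. When $s$ is empty, $\ans{y}$ is the halted state with output $y$, which never changes. In any other state, the top frame alone determines which of three steps is taken.

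\begin{center}
\begin{tabular}{ll}
\emph{Work} & The top frame updates itself, possibly using fresh randomness. \\
\emph{Call} & The top frame requests $\Alg(\beta)$, and $s$ becomes $s[\beta]$. \\
\emph{Return} & The top frame $f$ returns $y$, and $sf$ becomes $s\ans{y}$.
\end{tabular}
\end{center}

So a run of $\Alg(\alpha)$ is a Markov chain $S_0 = [\alpha], S_1, S_2, \ldots$. The oracle version is the Markov chain with one rule changed: at a call, $s$ becomes $s\ans{Y}$ for a fresh $Y \sim \pi_\beta$. Local correctness says that this second chain, started at $[\beta]$, ends at $\ans{Y}$ with $Y \sim \pi_\beta$.

The oracle version can be started from any state. It then finishes the calls already in progress and answers all new ones by oracle. Fix a measurable set $A \subseteq \Omega$, and let
\[
h(s) = \prob(\text{the oracle version, started at $s$, halts with output in $A$}).
\]

\begin{lemma}\label{LEM:step}
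If $\Alg$ is locally correct, then from every state $s$, the mean of $h$ after one step of $\Alg$ is $h(s)$.
\end{lemma}

\begin{proof}
If the step from $s$ is not a call, the two chains follow the same rule, and the claim comes from conditioning on the first step in the definition of $h(s)$.

If the step is a call to $\Alg(\beta)$, then $\Alg$ moves to $s[\beta]$. Started at $s[\beta]$, the oracle version runs the top frame just as it would from $[\beta]$, leaving $s$ untouched until that frame returns. By local correctness it therefore arrives at $s\ans{Y}$ with $Y \sim \pi_\beta$. Started at $s$, it moves to $s\ans{Y}$ with $Y \sim \pi_\beta$ by definition. The strong Markov property at these two arrival times gives
\[
h(s[\beta]) = \mean[h(s\ans{Y})] = h(s). \qedhere
\]
\end{proof}

\begin{proof}[Proof of the FTPS]
Let $X$ be the output of $\Alg(\alpha)$. Local correctness gives $h(S_0) = \pi_\alpha(A)$, and Lemma~\ref{LEM:step} gives $\mean[h(S_{t+1})] = \mean[h(S_t)]$ for every $t$. With probability 1 the run halts, and from then on $h(S_t)$ equals the indicator $\ind(X \in A)$. Since $0 \leq h \leq 1$, bounded convergence yields
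\[
\pi_\alpha(A) = \lim_{t \to \infty} \mean[h(S_t)] = \prob(X \in A). \qedhere
\]
\end{proof}

The two hypotheses are also necessary, as noted in~\cite{huber2019}. Suppose every $\Alg(\beta)$ returns a draw from $\pi_\beta$. Then it halts with probability 1, and each recursive call is itself an oracle. Hence the oracle version has the same output distribution as $\Alg$, which is local correctness.

\section{Perfect simulation protocols}\label{SEC:protocols}

The proof never computes $h$. As an illustration, here is its value at the moment a call begins, for three kinds of locally correct scheme.

\subsection{Acceptance Rejection}

All calls have the same target $\pi$, and each waiting frame will pass on its answer unchanged. So $h = \pi(A)$ whenever a call begins, however the proposal distribution has been adapted along the way.

\subsection{Coupling from the Past}

Each waiting frame holds a random update map that it will apply to its answer. If these maps are $\phi_1, \ldots, \phi_k$, listed from the bottom of the stack, then
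\[
h = \pi\bigl(\{y : \phi_1 \circ \cdots \circ \phi_k(y) \in A\}\bigr).
\]
This is 0 or 1 once the composition is a constant map.

\subsection{Bernoulli Factories}

Take $A = \{1\}$. The linear factory $\textbf{BF2}(C, i, \epsilon)$ of~\cite{huber2019} has target $\Bern((Cp)^i)$ and passes on its recursive answers unchanged. So $h = (Cp)^i$ for the current $C$ and $i$, which is the form of the martingale in~\cite{huber2016}.

For \textbf{SQ} the whole stack matters. If some frame waiting at line 4 holds $Y_1 = 0$, then $h = 0$. Otherwise $h = q^{m+1}$, where $m$ is the number of frames waiting at line 3.

\section{Models of Computation}\label{SEC:models}

Section~\ref{SEC:proof} applies to discrete machines and to exact real arithmetic alike. An input coin is one source of randomness for work steps, and the internal state of any other subroutine is part of its caller's frame.

On uncountable spaces we use the measurability conventions that are implicit in speaking of the output distributions of $\Alg$ and its oracle version. Parameters and frames form measurable spaces. Work steps and $\beta \mapsto \pi_\beta$ are probability kernels. The type of step, the requested parameter, and the returned value are measurable functions of the frame, and $\beta \mapsto [\beta]$ and $(f, y) \mapsto f\ans{y}$ are measurable.

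Both chains then have transition kernels. The function $h$ is measurable, since it is the increasing limit of the probabilities of halting with output in $A$ within $t$ steps. The strong Markov property holds because time is discrete. No topological assumption and no bound on the expected running time is needed.

With finite precision, local correctness may hold only approximately. The same proof, with the usual telescoping sum, shows that the local errors at worst add up along the run.

\begin{lemma}
Let $\nu_\beta(A)$ be the probability that the oracle version on input $\beta$ halts with output in $A$. Suppose that $|\nu_\beta(A) - \pi_\beta(A)| \leq \delta(\beta)$ for all $\beta$ and all measurable $A$, where $\delta$ is measurable. Suppose also that $\Alg(\alpha)$ halts with probability 1. Let $X$ be its output, and let $\beta_0 = \alpha, \beta_1, \ldots, \beta_N$ be the parameters of all the calls in its run. Then for all measurable $A$,
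\[
|\prob(X \in A) - \pi_\alpha(A)| \leq \mean\Bigl[\sum_{j=0}^{N} \delta(\beta_j)\Bigr].
\]
\end{lemma}

\begin{proof}
At the start, $|h(S_0) - \pi_\alpha(A)| \leq \delta(\alpha)$. Steps that are not calls preserve the mean of $h$, as before. At a call to $\Alg(\beta)$ from $s$, the argument of Lemma~\ref{LEM:step} shows that $h(s[\beta])$ and $h(s)$ are the integrals of $y \mapsto h(s\ans{y})$ against $\nu_\beta$ and $\pi_\beta$ respectively. With $B_u = \{y : h(s\ans{y}) > u\}$, this gives
\[
|h(s[\beta]) - h(s)| = \Bigl|\int_0^1 \bigl(\nu_\beta(B_u) - \pi_\beta(B_u)\bigr) \, du\Bigr| \leq \delta(\beta).
\]
Summing over the first $t$ steps shows that $|\mean[h(S_t)] - \pi_\alpha(A)|$ is at most the stated bound. Finally, $\mean[h(S_t)] \to \prob(X \in A)$ by bounded convergence.
\end{proof}

\end{document}
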